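# A Short Proof of the Limit Theory for Kernel Regression with Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Souza-Rodrigues (2016) states consistency, a rate of convergence and a mixed normal limit for the Nadaraya-Watson estimator when the data are i.i.d. given a common shock. This paper gives a short, self-contained proof of all three results. It uses no martingale limit theorem and puts no topology on the shock. The printed statement is false as it stands, so we prove a corrected one. Besides fixing the bandwidth conditions and the normalization, we add local moment conditions on the errors and, for the two claims that need the order of the bias, a tail condition. Counterexamples show that these cannot be omitted. The local conditions hold at almost every point if the errors have a finite second moment given the shock. The tail condition holds for compactly supported and Gaussian kernels.

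JEL Classifications: C13, C14, C21.

KEYWORDS: Kernel regression, common shocks, stable convergence, Lebesgue points

## 1 Introduction

A shock that reaches every unit of a cross section does not average out as the sample grows. Estimators then have random limits, and their asymptotic distributions are normal mixtures. Andrews (2005) worked this out for least squares. Souza-Rodrigues (2016), henceforth SR, treated kernel regression with a shock that may be infinite dimensional.

Our aim is a simpler proof of SR's main result, his Proposition 1. As outlined in his Sections 2 and 3, the original argument has four parts: a disintegration of Radon measures, limit theory for the kernel density estimator, an analysis of the conditional mean squared error, and a central limit theorem for martingale differences.

We fix the value of the shock once, at the start, and integrate over it once, at the end. In between, one inequality (Lemma 2) bounds every variance, identifies the limiting variance and controls the remainder in the central limit theorem. It rests on a simple observation: although an admissible kernel $K$ may have irregular tails, $K^2$ always lies below an integrable mixture of indicators of balls. What is left is a first-moment bound for distant observations and a first-order expansion at the evaluation point.

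The result has to be corrected before it can be proved. SR's hypotheses do not control the errors near the evaluation point. They also allow distant observations to create a bias of larger order than the squared bandwidth. We add local moment conditions for the first problem and a tail condition for the second, and we fix three slips in the statement (Remark 1). All of SR's conclusions are then obtained, for every kernel he allows, subject to the tail condition in two of them. His separability assumption is not needed, and his moment of order $2+\delta$ is weakened to a second moment together with a local Lindeberg condition.

The closest work is SR, whose model and conclusions these are. The tools are classical. Integrating a conditional limit theorem goes back at least to Blum, Chernoff, Rosenblatt and Teicher (1958) and Eagleson (1975). Hahn, Kuersteiner and Mazzocco (2020) use that device for aggregate shocks. Separating near from distant observations is the argument of Bochner's lemma in Parzen (1962). Lemma 2 is a form of the radial majorant estimate in Stein (1970, Chapter III).

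The paper also draws on the literature without common shocks. Asymptotic normality of kernel regression is due to Schuster (1972); see Pagan and Ullah (1999) for a textbook account. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) prove consistency at almost every point, and Stute (1984) proves an almost-everywhere central limit theorem for a nearest neighbor estimator. Schafgans and Zinde-Walsh (2026) bound kernel moments by probabilities of small cubes, for kernels of bounded support. One could prove a version of the result by joining our Lemma 1 to a textbook i.i.d. proof. Appendix A is more economical than that route, since it expands neither the bias nor the variance to an explicit constant before the limit theorem, and it needs no separate Lyapunov calculation. It quotes no result on kernel estimators.

Section 2 sets up the model, Section 3 states and discusses the result, and Section 4 concludes. Appendix A contains the proof. Appendix B justifies the added conditions and is not used in the proof.

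## 2 Regression Model and Conditional Densities

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^k$ for $i=1,\dots,n$. The common shock $C$ takes values in an arbitrary measurable space and has distribution $Q$. The model is
$$
Y_i=m(X_i,C)+\varepsilon_i,\qquad m(X_i,C)=E[Y_i\mid X_i,C]. \tag{1}
$$
SR also lets the shock act through individual loadings $S_i$. Any variation due to $S_i$ that $(X_i,C)$ does not explain is part of $\varepsilon_i$ in (1). This is the reading required by his limit $E[Y\mid X=x,C]$ and by the variance formula in his footnote 21.

**Data Generation.** We use SR's sampling scheme and make explicit the integrability that (1) presupposes.

**Assumption 1** *Given $\sigma(C)$, the pairs $(Y_i,X_i)$ are i.i.d., and $E[\,|Y_1|\mid C]<\infty$ a.s.*

### 2.1 Conditioning on the Shock

If $W$ is a Euclidean random vector and $C$ is any random element, there is a probability kernel $c\mapsto P_c$ such that $P_C(A)=\Pr(W\in A\mid C)$ a.s. for every Borel set $A$ (Kallenberg (2002, Theorem 6.3)). This is the elementary construction from conditional distribution functions at rational points.

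Take $W=(Y_1,X_1)$. We also write $P_c$ and $E_c$ for probability and expectation when $C=c$ is fixed and the pairs are i.i.d. with law $P_c$. For every bounded measurable function $G$ of $C$ and the first $n$ pairs,
$$
E[G]=\int E_c[G]\,Q(dc). \tag{2}
$$
For indicators of rectangles this is Assumption 1, and the monotone class theorem gives the rest.

Let $(Y,X,\varepsilon)$ be a generic observation. Write $f(z|c)$ for the Lebesgue density of $X$ under $P_c$. Its existence is part of Condition 3 below, as it is of SR's smoothness conditions. By (2), $m(z,c)$ is a version of $E_c[Y\mid X=z]$. Put $\sigma^2(z,c)=E_c[\varepsilon^2\mid X=z]$. We use jointly measurable versions, and take $\sigma^2(\cdot,c)$ finite whenever $E_c\varepsilon^2<\infty$.

Let $Z\sim N(0,1)$ be independent of $C$. We say that $T_n\xrightarrow{d}\sqrt{v(C)}\,Z$ *stably* if
$$
E[\psi(C)\phi(T_n)]\to E\big[\psi(C)\phi\big(\sqrt{v(C)}\,Z\big)\big]
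$$
for all bounded measurable $\psi$ and bounded continuous $\phi$. Taking $\psi=1$ gives convergence in distribution.

**Lemma 1** *Let Assumption 1 hold. Let $T_n$ be a real measurable function of $C$ and the first $n$ pairs, and let $v\ge0$ be measurable.*

*(a) If $T_n\xrightarrow{d}N(0,v(c))$ under $P_c$ for $Q$-almost all $c$, then $T_n\xrightarrow{d}\sqrt{v(C)}\,Z$ stably. If $v=0$, then $T_n\xrightarrow{p}0$.*

*(b) If $T_n=O_p(1)$ under $P_c$ for $Q$-almost all $c$, then $T_n=O_p(1)$.*

*Proof.* For (a), apply (2) to $\psi(C)\phi(T_n)$ and use dominated convergence. For (b), (2) gives
$$
\sup_n\Pr(|T_n|>M)\le\int\sup_nP_c(|T_n|>M)\,Q(dc),
$$
which tends to zero as $M\to\infty$, again by dominated convergence. ∎

## 3 Regression Estimator

Fix $x\in\mathbb R^k$, and let $w_i=K((X_i-x)/h_n)$. With the convention $0/0=0$, define
$$
\widehat m(x)=\frac{\sum_i w_iY_i}{\sum_i w_i},\qquad
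\widetilde m(x)=E[\widehat m(x)\mid X_1,\dots,X_n,C]=\frac{\sum_i w_i\,m(X_i,C)}{\sum_i w_i}.
$$
The last equality follows from conditional independence.

Every condition that involves $c$ is imposed for $Q$-almost all $c$, with constants and neighborhoods that may depend on $c$. The first three are contained in SR's Conditions 1–6 and 8, apart from the exponent $k$ in Condition 2.

**Condition 1** *$K$ is a bounded, nonnegative, even Borel function with $\int K=1$ and $\mu_2=\int\|u\|^2K(u)\,du<\infty$, and $\|u\|^kK(u)\to0$ as $\|u\|\to\infty$. Put $\kappa=\int K^2$.*

**Condition 2** *$h_n\to0$ and $nh_n^k\to\infty$.*

**Condition 3** *Under $P_c$, $X$ has a density with $f(x|c)>0$. Both $f(\cdot|c)$ and $m(\cdot,c)$ are twice continuously differentiable near $x$.*

The next three are our additions. For a nonnegative function $V$ of $(Y,X)$, measure its size near $x$ by
$$
L_c(V)=\limsup_{s\downarrow0}\;s^{-k}E_c\big[V\,1\{\|X-x\|\le s\}\big].
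$$

**Condition 4** *$L_c(\varepsilon^2)<\infty$.*

**Condition 5** *$E_c\varepsilon^2<\infty$, $\;L_c\big(|\sigma^2(X,c)-\sigma^2(x,c)|\big)=0$, and $L_c\big(\varepsilon^21\{|\varepsilon|>\tau\}\big)\to0$ as $\tau\to\infty$.*

**Condition 6** *Either (a) $\|u\|^{k+2}K(u)$ is bounded, or (b) $\big(1+E_c[\,|Y|\mid X=z]\big)f(z|c)\le M_c(1+\|z\|^2)$ for some finite $M_c$ and almost all $z$.*

**Proposition 1** *Let Assumption 1 and Conditions 1–4 hold.*

1. *$\widehat m(x)\xrightarrow{p}m(x,C)$.*

2. *Under Condition 6, $\widehat m(x)-m(x,C)=O_p\big(h_n^2+(nh_n^k)^{-1/2}\big)$. This is $O_p(n^{-2/(4+k)})$ when $h_n\asymp n^{-1/(4+k)}$.*

3. *Suppose Condition 5 holds, and put $v(C)=\kappa\,\sigma^2(x,C)/f(x|C)$. Then (i)*
$$
\sqrt{nh_n^k}\,\big(\widehat m(x)-\widetilde m(x)\big)\xrightarrow{d}\sqrt{v(C)}\,Z\quad\text{stably},
$$
*and (ii) if Condition 6 also holds and $\sqrt{nh_n^k}\,h_n^2\to0$,*
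$$
\sqrt{nh_n^k}\,\big(\widehat m(x)-m(x,C)\big)\xrightarrow{d}\sqrt{v(C)}\,Z\quad\text{stably}.
$$

**Remark 1** Three slips in SR's statement are corrected above.

- He asks for $nh_n\to\infty$. With $k=2$, $h_n=n^{-2/3}$ and a compactly supported kernel, all weights vanish with probability tending to one.
- His part 2 does not specify the order of the bandwidth. Without it, part 2 contradicts part 3(ii).
- His limit is $v(C)Z$. Rescaling $Y$ shows that the square root is required.

**Remark 2** Conditions 4 and 5 are weaker than the customary ones. Since $f(\cdot|c)$ is bounded near $x$, Condition 4 holds if $\sigma^2(\cdot,c)$ is bounded near $x$. Condition 5 holds if $E_c\varepsilon^2<\infty$, $\sigma^2(\cdot,c)$ is continuous at $x$, and $E_c[|\varepsilon|^{2+\delta}\mid X=\cdot\,]$ is bounded near $x$ for some $\delta>0$.

Moreover, if $E[\varepsilon^2\mid C]<\infty$ a.s., both conditions hold automatically at almost every $x$ (Proposition 2 in Appendix B). This covers SR's hypothesis $E|\varepsilon|^{2+\delta}<\infty$. Under that hypothesis, parts 1 and 3(i) therefore need none of our three additions at almost every point. Examples 1 and 2 show that exceptional points exist.

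**Remark 3** Condition 6(a) holds for compactly supported kernels. It also follows from Condition 1 whenever $K$ is a nonincreasing function of $\|u\|$, because then $K(u)\int_{\|t\|\le\|u\|}\|t\|^2dt\le\mu_2$. Condition 6(b) leaves the kernel unrestricted beyond Condition 1. If both are dropped, parts 2 and 3(ii) can fail at almost every $x$ (Example 3).

## 4 Conclusion

Once the shock is fixed, the limit theory of the kernel estimator reduces to one bound on second moments and two calculations of means. The space in which the shock lives plays no role. The restrictions that matter concern the errors near the evaluation point and, for the bias, the weight given to distant observations.

## A Appendix: Proof of Proposition 1

By Lemma 1, it suffices to prove each claim under $P_c$, for a fixed $c$ at which the hypotheses hold. We drop $c$ from the notation, so the data are now i.i.d. Write
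$$
h=h_n,\quad N=nh^k,\quad w=K\big((X-x)/h\big),\quad \Delta=m(X)-m(x).
$$
For an integrable function $V$ of $(Y,X)$, put $\overline V=N^{-1}\sum_iw_iV_i$. Then
$$
E\overline V=h^{-k}E[wV],\qquad N\operatorname{Var}\overline V\le h^{-k}E[w^2V^2]. \tag{3}
$$
Let $\widehat f=N^{-1}\sum_iw_i$. On the event $\{\widehat f>0\}$,
$$
\widehat m(x)-m(x)=\frac{\overline\varepsilon+\overline\Delta}{\widehat f},\qquad
\widehat m(x)-\widetilde m(x)=\frac{\overline\varepsilon}{\widehat f}. \tag{4}
$$
By Condition 1, $a=\sup_uK(u)\max(1,\|u\|)^k$ is finite.

**Lemma 2** *If $V\ge0$ and $EV<\infty$, then $\limsup_n h^{-k}E[w^2V]\le2a^2L(V)$.*

*Proof.* We may assume $L(V)<\infty$. Then $\omega(s)=s^{-k}E[V1\{\|X-x\|\le s\}]$ is bounded on $(0,\infty)$. Since
$$
K(u)^2\le a^2\max(1,\|u\|)^{-2k}=2ka^2\int_1^\infty1\{\|u\|\le t\}\,t^{-2k-1}dt,
$$
we have
$$
h^{-k}E[w^2V]\le2ka^2\int_1^\infty\omega(ht)\,t^{-k-1}dt .
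$$
The reverse Fatou lemma gives the claim. ∎

By Conditions 3 and 4, we can choose $r>0$ so that $f$ and $m$ are twice continuously differentiable on the closed ball of radius $r$ about $x$, and $E[I\varepsilon^2]<\infty$, where $I=1\{\|X-x\|\le r\}$. Put $J=1-I$.

**Step 1: distant observations.** Let $V$ be $1$, $\varepsilon$ or $\Delta$. Each is integrable, so
$$
E\big|\overline{JV}\big|\le h^{-k}E\big[wJ|V|\big]\le r^{-k}E|V|\sup_{\|u\|>r/h}\|u\|^kK(u)\to0 .
$$
Under Condition 6(a), the supremum is $O(h^2)$. Under Condition 6(b), there is a constant $M$ with $E[\,|V|\mid X=z]f(z)\le M\|z-x\|^2$ for almost all $z$ outside the ball, so the middle term is at most $M\mu_2h^2$. Thus $\overline{JV}=o_p(1)$ in general, and $\overline{JV}=O_p(h^2)$ under Condition 6.

**Step 2: nearby observations.** By dominated convergence,
$$
h^{-k}E[w^jI]=\int_{\|hu\|\le r}K(u)^jf(x+hu)\,du\to f(x)\int K^j,\qquad j=1,2. \tag{5}
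$$
On the ball, $(m(z)-m(x))f(z)=f(x)\nabla m(x)'(z-x)+O(\|z-x\|^2)$. The linear term integrates to zero against the even kernel, and $\mu_2<\infty$, so $E\overline{I\Delta}=O(h^2)$. Also $E\overline{I\varepsilon}=0$, because $E[\varepsilon\mid X]=0$.

For the variances, $L(I)<\infty$ because $f$ is bounded on the ball. Next, $L(I\Delta^2)=0$ because $m$ is continuous, and $L(I\varepsilon^2)<\infty$ by Condition 4. So (3), Lemma 2 and Chebyshev's inequality give
$$
\overline I=f(x)+o_p(1),\qquad
\overline{I\Delta}=O(h^2)+o_p(N^{-1/2}),\qquad
\overline{I\varepsilon}=O_p(N^{-1/2}). \tag{6}
$$
With Step 1, this shows that $\widehat f=\overline I+\overline J\xrightarrow{p}f(x)>0$. Hence (4) holds with probability tending to one, and parts 1 and 2 follow from (4), (6) and Step 1.

**Step 3: the normal limit.** Assume Condition 5. Fix $t\in\mathbb R$ and put $\zeta=tw\varepsilon/\sqrt N$, so that $E\zeta=0$. Apply Lemma 2 to $V=|\sigma^2(X)-\sigma^2(x)I|$, for which $L(V)=0$. Together with (5), this gives
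$$
nE\zeta^2=t^2h^{-k}E[w^2\sigma^2(X)]\to t^2s^2,\qquad\text{where } s^2=\kappa\,\sigma^2(x)f(x).
$$
Now use $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le\min(y^2,|y|^3)$ and $w\le a$. For every $\tau>0$,
$$
n\Big|Ee^{\mathrm i\zeta}-1+\tfrac12E\zeta^2\Big|
\le t^2h^{-k}E\big[w^2\varepsilon^21\{|\varepsilon|>\tau\}\big]+\frac{a|t|\tau}{\sqrt N}\,nE\zeta^2 .
$$
By Lemma 2, the upper limit of the right side is at most $2a^2t^2L(\varepsilon^21\{|\varepsilon|>\tau\})$, which vanishes as $\tau\to\infty$. Therefore
$$
Ee^{\mathrm it\sqrt N\,\overline\varepsilon}=\big(Ee^{\mathrm i\zeta}\big)^n=\Big(1-\frac{t^2s^2+o(1)}{2n}\Big)^n\to e^{-t^2s^2/2}.
$$
By Lévy's continuity theorem, $\sqrt N\,\overline\varepsilon\xrightarrow{d}N(0,s^2)$. Since $s^2/f(x)^2=v$, part 3(i) follows from (4) and Slutsky's lemma. Under the hypotheses of part 3(ii), Step 1 and (6) give
$$
\sqrt N\,\overline\Delta=O_p(\sqrt N\,h^2)+o_p(1)=o_p(1),
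$$
and part 3(ii) follows in the same way. ∎

## B Appendix: The Added Conditions

We first show that the local conditions hold almost everywhere.

**Proposition 2** *Let Assumption 1 hold. Suppose that, for $Q$-almost all $c$, $X$ has a density under $P_c$ and $E_c\varepsilon^2<\infty$. Then Conditions 4 and 5 hold at Lebesgue-almost every $x$.*

*Proof.* We use Lebesgue's differentiation theorem (Folland (1999, Theorem 3.20)): if $g$ is integrable, then for almost every $x$,
$$
s^{-k}\int_{\|z-x\|\le s}|g(z)-g(x)|\,dz\to0\qquad\text{as } s\downarrow0 .
$$
Fix $c$ and drop it from the notation. Put $g_0=\sigma^2f$ and $g_\tau(z)=E[\varepsilon^21\{|\varepsilon|>\tau\}\mid X=z]f(z)$ for $\tau=1,2,\dots$ These functions are integrable and decrease to zero almost everywhere. So for almost every $x$, the display holds for $f$ and for all the $g_\tau$, and $g_\tau(x)\to0$.

At such a point, with $b_k$ the volume of the unit ball,
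$$
L(\varepsilon^2)=b_kg_0(x)<\infty,\qquad L(\varepsilon^21\{|\varepsilon|>\tau\})=b_kg_\tau(x)\to0 .
$$
The remaining requirement follows from
$$
|\sigma^2(z)-\sigma^2(x)|f(z)\le|g_0(z)-g_0(x)|+\sigma^2(x)|f(z)-f(x)| .
$$
The set of pairs $(x,c)$ at which a condition fails is measurable, since the upper limits can be taken along rational $s$. Fubini's theorem then exchanges the quantifiers on $x$ and $c$. ∎

The following examples satisfy SR's printed hypotheses and Conditions 1–3, and they contradict his conclusions even after the corrections in Remark 1. In each of them $C$ is constant, $k=1$, and $X$ and $\eta$ are independent standard normal variables.

**Example 1** (Condition 4 cannot be omitted). Let $K=\frac121_{[-1,1]}$, $m=0$, $x=0$ and $\varepsilon=|X|^{-1/4}\eta$. Then $E|\varepsilon|^3<\infty$.

Let $M_n$ be the number of regressors in $[-h,h]$, so that $M_n/(nh)\xrightarrow{p}2f(0)$. Given the regressors, and when $M_n\ge1$, $\widehat m(0)$ is centered normal with variance at least $h^{-1/2}/M_n$. Hence $\sqrt{nh}\,|\widehat m(0)|\xrightarrow{p}\infty$. This contradicts part 3, and also part 2 when $h=n^{-1/5}$. When $h=n^{-3/4}$, the conditional variance diverges in probability, so part 1 fails too.

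**Example 2** (Condition 5 cannot be omitted, even under homoskedasticity). Keep $K$, $m$ and $x$, and let $p(z)=\min(1,z^4)$. Take $\varepsilon=\eta+\xi$. Given $(X,\eta)$, let $\xi$ equal $\pm p(X)^{-1/2}$ with probability $p(X)/2$ each, and zero otherwise. Then $\sigma^2\equiv2$ and $E|\varepsilon|^{9/4}<\infty$.

The expected number of observations with $|X_i|\le h$ and $\xi_i\ne0$ is $O(nh^5)$. This tends to zero for every bandwidth allowed in part 3(ii). With probability tending to one, the estimator is then the one computed from the errors $\eta_i$ alone. Its asymptotic variance is half the claimed value.

**Example 3** (Condition 6 cannot be omitted). Let $m(z)=|z|^{-1/4}$ for $z\neq0$, let $\varepsilon=\eta$, and let
$$
K(u)\propto\sum_{j\ge0}2^{-17j/8}\,1\{2^j\le|u|<2^j+1\}.
$$
Conditions 1, 3, 4 and 5 hold at every $x\ne0$. Fix such an $x$, and take $h=n^{-\gamma}$ with $1/5\le\gamma<4/19$. Then $\sqrt N\,h^{15/8}\to\infty$.

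The sequence $|x|/h$ diverges with increments tending to zero. So for infinitely many $n$ it lies in some interval $[2^j,2^j+1)$. For these $n$, there is an interval of length $h$ containing the origin on which $m\ge h^{-1/4}$ and the weights are at least a positive constant times $h^{17/8}$. This interval contains $(f(0)+o_p(1))nh$ observations and eventually lies outside the ball of Appendix A. Since $m\ge0$, along this subsequence
$$
\overline{J\,m(X)}\ge(b+o_p(1))\,h^{15/8}\qquad\text{for some } b>0 .
$$
The rest of the numerator in (4) is $\overline\varepsilon+\overline{I\Delta}-m(x)\overline J$. It is $O_p(h^2+N^{-1/2})=o_p(h^{15/8})$, by Steps 2 and 3 and, for $\overline J$, by the argument of Step 1 with $f$ bounded. Hence $\sqrt N(\widehat m(x)-m(x))\xrightarrow{p}\infty$ along the subsequence. This contradicts part 2 when $\gamma=1/5$, and part 3(ii) when $\gamma>1/5$.

## References

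[1] Andrews, D. W. K. (2005). "Cross-section regression with common shocks." *Econometrica* 73, 1551–1585.

[2] Blum, J. R., H. Chernoff, M. Rosenblatt, and H. Teicher (1958). "Central limit theorems for interchangeable processes." *Canadian Journal of Mathematics* 10, 222–229.

[3] Devroye, L. (1981). "On the almost everywhere convergence of nonparametric regression function estimates." *Annals of Statistics* 9, 1310–1319.

[4] Eagleson, G. K. (1975). "Martingale convergence to mixtures of infinitely divisible laws." *Annals of Probability* 3, 557–562.

[5] Folland, G. B. (1999). *Real Analysis*, 2nd ed. Wiley.

[6] Greblicki, W., A. Krzyżak, and M. Pawlak (1984). "Distribution-free pointwise consistency of kernel regression estimate." *Annals of Statistics* 12, 1570–1575.

[7] Hahn, J., G. Kuersteiner, and M. Mazzocco (2020). "Joint time series and cross-section limit theory under mixingale assumptions." arXiv:1903.04655.

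[8] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[9] Pagan, A., and A. Ullah (1999). *Nonparametric Econometrics*. Cambridge University Press.

[10] Parzen, E. (1962). "On estimation of a probability density function and mode." *Annals of Mathematical Statistics* 33, 1065–1076.

[11] Schafgans, M., and V. Zinde-Walsh (2026). "Multivariate kernel regression in vector and product metric spaces." arXiv:2601.03750.

[12] Schuster, E. F. (1972). "Joint asymptotic distribution of the estimated regression function at a finite number of distinct points." *Annals of Mathematical Statistics* 43, 84–88.

[13] Souza-Rodrigues, E. A. (2016). "Nonparametric regression with common shocks." University of Toronto, July 2016 version.

[14] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

[15] Stute, W. (1984). "Asymptotic normality of nearest neighbor regression function estimates." *Annals of Statistics* 12, 917–926.
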